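\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}
\usepackage[ruled,lined,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Order-Optimal Energy--Latency Scheduling for\\ Wireless Powered Computing Networks\\ with Any Number of Devices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A wireless powered network charges many devices with one broadcast, so each scheduling decision affects every queue. Classical energy--latency laws fix the network and let the excess energy tend to zero. They do not say how the optimum depends on the number and locations of the devices. In this paper, we determine the optimal average latency up to a constant factor that is independent of the number $N$ of devices, their locations, and the energy budget. The model has a fixed number of access points that broadcast one at a time, finite batteries, bounded random arrivals, and a fixed energy cost per processed bit. The fading is independent and log-concave, which includes Rayleigh fading. The mean gains lie in a fixed range, and the load leaves a fixed margin. We give a variational formula for the latency, an online algorithm that attains it, and a converse for all causal policies. We then evaluate the formula for devices placed at random in a planar region whose least-powered points are interior and nondegenerate. With high probability, only $\Theta(N^{2/3})$ devices are bottlenecks, and the optimal latency at excess energy $\eps\in(0,1]$ is
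$\Theta(\min\{\log(2/\eps),\log N\}+N^{-1/6}\eps^{-1/2})$.
Thus a logarithmic law replaces the square-root law for all $\eps\ge N^{-1/3}$. In that range, weighting each device by its squared backlog is order-optimal and requires no Lagrange multipliers.
\end{abstract}

\section{Introduction}

Sensing and control systems increasingly rely on large populations of small wireless devices (WDs) whose batteries cannot be replaced. Wireless power transfer (WPT) lets access points (APs) recharge these devices over the air, and the harvested energy then pays for the processing of their data. A single transmission reaches all WDs at once, which makes WPT especially attractive in large networks.

The same broadcast property makes scheduling difficult. An AP saves energy by waiting for good channels, but data accumulate while it waits. Moreover, a slot that is good for one WD is poor for another. The scheduler has to regulate $N$ queues by choosing among only a few APs.

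He \emph{et al.} \cite{he} recently studied this problem for wireless powered mobile edge computing with several APs, only one of which broadcasts energy at a time. They apply Lyapunov optimization with a control parameter $V$, report excess energy $O(1/V)$ at latency $O(V)$, and use place-holder backlogs with the aim of reducing the latency to $O(\log^2V)$. They also observe in simulations that the WDs far from every AP determine most of the energy consumption. This raises two questions. What is the smallest latency that any scheduler can achieve in a given network? Can it be logarithmic when only a few devices are hard to charge?

In this paper, we answer both questions, up to constant factors, for networks with finite batteries, a fixed energy cost per bit, and independent log-concave fading. Section~\ref{sec:model} states the model in full. The constants depend on the number of APs, the range of the mean gains, the battery size, the load margin, and the fading and arrival laws. Our contributions are as follows.

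\begin{itemize}
\item We characterize the trade-off of every such network. Let $G(p)$ be the dual function of the static energy minimization problem, in which $p_i$ is the price of energy at WD $i$. Let $E^*=\max G$ be the minimum energy. We prove that the optimal average latency under the budget $E^*+\eps$, for $0<\eps\le1$, has the order of
\begin{equation*}
1+\frac1N\sup_{V>0,\;p\ge0}\Big\{\sum_{i=1}^N\min\big\{(Vp_i)^{1/2},(V\|p\|_2)^{1/3}\big\}-V\big(E^*+\eps-G(p)\big)\Big\}.
\end{equation*}
The upper and lower bounds differ by no factor that grows with $N$ or $1/\eps$.

\item We give an online algorithm that attains this order. After an offline choice of one weight function per WD, which uses the system statistics, it selects among the $M$ APs by a max-weight rule in $O(MN)$ operations per slot.

\item We evaluate the formula for large random deployments under a margin condition. In a planar region whose least-powered points are interior and nondegenerate, there are $\Theta(N^{2/3})$ bottleneck devices, and the optimal latency is
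\begin{equation}\label{eq:planar}
\Theta\Big(\min\{\log(2/\eps),\log N\}+N^{-1/6}\eps^{-1/2}\Big).
\end{equation}
Under the same hypothesis, the square-root law persists on a line, while in three dimensions the latency stays bounded down to $\eps=N^{-4/7}$.

\item For these deployments, we show that squared-backlog weights are order-optimal above an explicit threshold on $\eps$, which is $N^{-1/3}$ in the planar case. We also show that offloading does not change the scaling laws if edge processing has a fixed positive energy cost per bit.
\end{itemize}

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:model} formulates the problem. Section~\ref{sec:alg} develops the algorithm and proves the general characterization. Section~\ref{sec:dense} treats dense networks, and Section~\ref{sec:conc} concludes.

\section{Related Work}\label{sec:related}

Early work on wireless powered networks optimized a single frame. The doubly near--far effect was identified in \cite{ju}, and \cite{wang,bi} combined WPT with local computing and offloading. The placement of several transmitters so as to maximize the power at the worst location was studied in \cite{rosabal}. Online versions of the scheduling problem were treated in \cite{mao,he} by the drift-plus-penalty method \cite{neelybook}. These works bound the performance of particular algorithms and give no matching converse.

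Fundamental limits are known for conventional transmitters. Berry and Gallager \cite{bg} showed that excess energy $\eps$ forces delay $\Omega(\eps^{-1/2})$ on a fading link with strictly convex cost. Neely \cite{neely07} extended this law to multiuser downlinks and attained it within a logarithmic factor. He also obtained logarithmic delay for piecewise linear costs. The place-holder method of Huang and Neely \cite{hn} gives delay $O(\log^2(1/\eps))$ when the dual function is locally polyhedral, and $O(\eps^{-1/2}\log^2(1/\eps))$ when it is smooth. A learning version appears in \cite{chen}. All of these results are asymptotic in $\eps$ for a fixed network. The logarithm in \eqref{eq:planar} has a different source: our dual function is smooth, and the logarithm comes from the spatial distribution of the energy surplus.

Several of our tools have precedents. Steering a queue away from the empty state is the buffer partitioning idea of \cite{bg,neely07}. Kim and Randhawa \cite{kr} showed for a single priced queue that state feedback improves a square-root loss to a cube-root loss. Powers of the backlog are standard max-weight weights \cite{stolyar}. The control of many coordinates by one binary decision is the subject of online vector balancing, where barrier potentials \cite{bs} and a mean-square budget on the drift \cite{fjln} are used. Our margin condition is modeled on the one in classification theory \cite{mt}. To our knowledge, no earlier result determines the energy--latency trade-off of a wireless powered network uniformly in its size, geometry, and budget.

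\section{System Model and Problem Formulation}\label{sec:model}

This section describes the network and defines the optimal trade-off. Table~\ref{tab:not} lists the main symbols. We write $\|\cdot\|$ for the Euclidean norm and $x^\pm=\max\{\pm x,0\}$.

\begin{table}[t]
\caption{Main Symbols}\label{tab:not}
\centering
\begin{tabular}{ll}
\hline
$N$, $M$ & Numbers of WDs and APs\\
$h_{ij}(t)$, $g_{ij}$ & Instantaneous and mean gain from AP $j$ to WD $i$\\
$A_i(t)$, $H_i(t)$ & Arrivals and harvested energy of WD $i$\\
$Q_i(t)$, $B_i(t)$ & Backlog and battery level of WD $i$\\
$E(t)$, $E^*$ & Energy spent in slot $t$ and minimum average energy\\
$D(\eps)$ & Optimal backlog per WD at excess energy $\eps$\\
$p$, $G(p)$ & Price vector and dual function\\
$V$, $q_i$ & Control parameter and target backlog of WD $i$\\
\hline
\end{tabular}
\end{table}

\subsection{Network Model}

There are $N$ WDs and $M$ APs, and time is slotted. The gain from AP $j$ to WD $i$, including the conversion efficiency, is
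\[
h_{ij}(t)=g_{ij}\,\xi_{ij}(t),\qquad 0<g_{\min}\le g_{ij}\le g_{\max}.
\]
The mean gains $g_{ij}$ are otherwise arbitrary. The variables $\xi_{ij}(t)\ge0$ are i.i.d.\ over $i$, $j$, and $t$, with mean one and a log-concave density. Rayleigh fading and Nakagami-$m$ fading with $m\ge1$ are examples. We write $h_j$ and $g_j$ for the vectors in $\mathbb R^N$ that belong to AP $j$. The scheduler observes the gains at the start of each slot.

\subsection{Wireless Power Transfer and Energy Harvesting Model}

As in \cite{he}, at most one AP broadcasts in a slot, and harvesting is linear. The decision is a vector $x(t)\in[0,1]^M$ with at most one nonzero entry, where $1$ stands for a full slot at peak power. The energy spent by the network and the energy harvested by WD $i$ are
\[
E(t)=\sum_jx_j(t),\qquad H_i(t)=\sum_jx_j(t)h_{ij}(t).
\]

\subsection{Computation Scheduling Model}

At the end of slot $t$, WD $i$ receives $A_i(t)\in[0,A_{\max}]$ bits. The arrivals are i.i.d.\ over WDs and slots and independent of the channels, with mean $\lambda$ and variance $\sigma^2>0$. Each bit costs a fixed amount of energy to process, so we measure the energy of a WD in bits. WD $i$ processes an amount $0\le D_i^L(t)\le\min\{Q_i(t),B_i(t)+H_i(t)\}$, and
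\begin{align*}
Q_i(t+1)&=Q_i(t)-D_i^L(t)+A_i(t),\\
B_i(t+1)&=\min\{B_i(t)+H_i(t)-D^L_i(t),\,B^{\max}\}.
\end{align*}
The capacity $B^{\max}\ge0$ is fixed. Queues and batteries start empty.

This computing model is simpler than that of \cite{he}. There is no voltage scaling or speed limit, and energy can be used in the slot in which it is harvested. Offloading is added in Section~\ref{sec:ext}.

\subsection{Problem Formulation}

A policy may be randomized and may use the statistics, the entire past, and the current gains. Its average energy and total backlog are
\[
\overline E=\limsup_{T\to\infty}\frac1T\sum_{t<T}\E E(t),\qquad
\overline Q=\limsup_{T\to\infty}\frac1T\sum_{t<T}\E\|Q(t)\|_1 .
\]
Let $E^*$ be the infimum of $\overline E$ over policies with $\overline Q<\infty$. For $0<\eps\le1$, we seek
\begin{equation*}
D(\eps)=\inf\big\{\overline Q/N:\ \overline E\le E^*+\eps\big\}.
\end{equation*}
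By Little's law, $D(\eps)/\lambda$ is the optimal latency averaged over all bits. Every policy has $\overline Q\ge\lambda N$.

We assume that the load leaves a margin $\zeta\in(0,1)$. That is, some $w^\circ\in\mathbb R_+^M$ satisfies
\begin{equation}\label{eq:load}
\|w^\circ\|_1\le1-\zeta,\qquad \sum_jw_j^\circ g_{ij}\ge\lambda+\zeta\quad\text{for all }i.
\end{equation}
The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $M$, $g_{\min}$, $g_{\max}$, $B^{\max}$, $\zeta$, and the fading and arrival laws. We write $a\asymp b$ for $cb\le a\le Cb$.

\section{An Order-Optimal Online Algorithm for Wireless Power Transfer}\label{sec:alg}

In this section, we first assign a price and a target backlog to each WD. We then turn these quantities into max-weight weights and bound the resulting drift. A converse shows that no policy improves on the result by more than a constant factor.

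\subsection{Online Scheduling with Prices}

For $p\in\mathbb R_+^N$, define the score $\ell_j(p)=\ip p{h_j}-1$ of AP $j$. Idling is action $0$, with $h_0=0$ and $\ell_0=0$. The \emph{price rule} for $p$ takes the action $j(p)$ with the largest score, at full power. The dual function is
\[
G(p)=\lambda\|p\|_1-\E\max_{0\le j\le M}\ell_j(p).
\]
Let $\E_t$ denote expectation given the history before slot $t$. If $p$ is determined by that history, every policy satisfies
\begin{equation}\label{eq:weak}
\E_t\big[E(t)+\ip p{A(t)-H(t)}\big]\ge G(p),
\end{equation}
and the price rule attains equality. Bounding the largest score below by the $w^\circ$-average of the scores gives
\begin{equation}\label{eq:coer}
G(p)\le1-\zeta-\zeta\|p\|_1 .
\end{equation}
Hence $G$ has a maximizer $p^*$, with value $G^*$. Since $\E\max_j\ell_j(p)\le\sum_j\E\ip p{h_j}^2$, the function $G$ is positive at small nonzero $p$, so $p^*\ne0$. Summing \eqref{eq:weak} and using $Q(T)\ge\sum_{t<T}(A(t)-H(t))$, we get
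\begin{equation}\label{eq:floor}
\sum_{t<T}\E E(t)\ge TG^*-\ip{p^*}{\E Q(T)} .
\end{equation}
If $\overline Q<\infty$, the last term is bounded along a subsequence. Therefore $E^*\ge G^*$.

For $p\ne0$, ties have probability zero. Define the time shares, energy, and surplus vector of the price rule by
\[
w_j(p)=\Prob\{j(p)=j\},\qquad e(p)=\sum_{j=1}^Mw_j(p),\qquad s(p)=\E h_{j(p)}-\lambda\mathbf 1 .
\]
Then $G$ is differentiable at $p$, and $\nabla G(p)=-s(p)$. For any reference price $\bar p\ne0$,
\begin{equation}\label{eq:id}
G(p)=e(\bar p)-\ip{s(\bar p)}p-\Delta(p),\qquad
\Delta(p):=\E\big[\max_j\ell_j(p)-\ell_{j(\bar p)}(p)\big]\ge0 .
\end{equation}
Finally, there is a constant $c_0>0$ such that
\begin{equation}\label{eq:mass}
s(p)\ge0\quad\Longrightarrow\quad e(p)\ge c\ \text{ and }\ \|p\|_1\ge c_0 .
\end{equation}
Indeed, Cauchy--Schwarz gives $\lambda^2\le e(p)\,\E(\sum_jh_{1j})^2$, and Markov's inequality gives $e(p)\le Mg_{\max}\|p\|_1$.

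\subsection{Optimality Condition}

Define
\begin{align}
R_V(p)&=\sum_i\min\big\{(Vp_i)^{1/2},(V\|p\|)^{1/3}\big\},\qquad \Gamma(p)=G^*+\eps-G(p),\notag\\
\cD(\eps)&=1+\frac1N\sup_{V>0,\;p\ge0}\big\{R_V(p)-V\Gamma(p)\big\}.\label{eq:formula}
\end{align}
Letting $V\to0$ shows that $\cD\ge1$. For $K\ge1$,
\begin{equation}\label{eq:scale}
R_V(Kp)=R_{KV}(p)\le\sqrt K\,R_V(p),\qquad R_V(p)\le\sqrt{VN\|p\|_1}.
\end{equation}
By \eqref{eq:coer} and $\Gamma\ge\eps$,
\begin{equation}\label{eq:gam}
\|p\|_1\le\frac{1+\Gamma(p)}\zeta\le\frac{2\Gamma(p)}{\zeta\eps},
\end{equation}
so $\cD(\eps)$ is finite.

Informally, the two terms in $R_V$ are two ways to hold a backlog near a level $b$. A constant surplus of $1/b$ costs energy $p_i/b$. Alternatively, the scheduler can use queue feedback in slots whose best two scores are nearly tied, which costs about $\|p\|/b^2$. Balancing $V$ times these costs against $b$ gives the two terms.

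Fix $V>0$. By \eqref{eq:coer} and \eqref{eq:scale}, the function $VG+R_V$ has a maximizer $\bar p$ on $\mathbb R_+^N$. It is nonzero, because $G$ is Lipschitz while $R_V$ grows like a square root at the origin. Set
\begin{gather*}
q=(V\|\bar p\|)^{1/3},\qquad q_i=\min\{(V\bar p_i)^{1/2},q\},\qquad R=\sum_iq_i,\\
\cS=\{i:q_i=q\},\qquad \bar s=s(\bar p),\qquad \bar e=e(\bar p).
\end{gather*}
For the rest of this section, $\Delta$ refers to this $\bar p$.

\begin{lemma}\label{lem:opt}
The following statements hold.
\begin{enumerate}
\item[(i)] For all $i$, $q_i>0$ and $\bar s_i\ge0$. For $i\notin\cS$, $\bar s_i\ge1/(2q_i)$.
\item[(ii)] $V\ip{\bar s}{\bar p}\le R/2$ and $V\bar e\le VG(\bar p)+R/2$.
\item[(iii)] $|\cS|\le q^2$.
\item[(iv)] If $V\ge N/\zeta^2$, then $c\le\bar e\le1-\zeta/2$ and $c_0\le\|\bar p\|_1\le2/\zeta$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Every term of $R_V$ is nondecreasing in every coordinate. For $i\notin\cS$, the $i$th term has right derivative $V/(2q_i)$ in $p_i$, which is infinite if $\bar p_i=0$. Increasing $\bar p_i$ cannot increase $VG+R_V$, and (i) follows.

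By \eqref{eq:scale}, $R_V((1-u)\bar p)\ge\sqrt{1-u}\,R$. Comparing $(1-u)\bar p$ with $\bar p$ and letting $u\downarrow0$ gives the first part of (ii). The second part follows from \eqref{eq:id}.

Since $V\bar p_i\ge q^2$ on $\cS$, we have $|\cS|q^4\le V^2\|\bar p\|^2=q^6$, which is (iii).

For (iv), note that $R\le\zeta V\|\bar p\|_1/2+N/(2\zeta)$. With (ii) and \eqref{eq:coer}, this gives $0\le\bar e\le1-\zeta/2-\zeta\|\bar p\|_1/2$. The lower bounds follow from \eqref{eq:mass}.
\end{IEEEproof}

We next bound the curvature of $G$ with constants that do not depend on $N$. Linear images of log-concave random vectors are log-concave. If such a vector $X$ in $\mathbb R^d$, $d\le2$, has mean zero and identity covariance, its density $f$ satisfies
\begin{align}
f(x)&\le Ce^{-c\|x\|},\label{eq:lc1}\\
f(x)&\ge c\min\{\Prob(X\le x),\Prob(X\ge x)\}\quad\text{if }d=1,\label{eq:lc2}
\end{align}
with absolute constants. See \cite[Thm.~2]{ks} and \cite[Prop.~4.1]{bobkov}, respectively. Define the norm $\|\cdot\|_*$ by $\|\nu\|_*^2=\|\nu\|^2+\sum_j\ip\nu{g_j}^2$.

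\begin{lemma}\label{lem:curv}
Let $p\ge0$ and $\nu=V(p-\bar p)$.
\begin{enumerate}
\item[(a)] $V\Delta(p)\le C\|\nu\|_*^2/q^3$.
\item[(b)] If $V\ge N/\zeta^2$, there are $u\ge-1$, $z\in\mathbb R^N$, and $m\ge\|z\|$ such that
\[
\nu=uV\bar p+z,\qquad V|u|\le m+g_{\max}\|z\|_1,\qquad m^2\le CV\Delta(p)\big(m+(1+u)q^3\big).
\]
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Let $W$ and $W'$ be affine functions of the fading variables, with $W$ nonconstant. Gram--Schmidt orthogonalization gives a log-concave pair $(X,X')$ with mean zero and identity covariance such that
\[
W=\beta(X-x_0),\qquad W'=\beta_0+\beta_1X+\beta_2X' .
\]
Here $\beta$ is the standard deviation of $W$. If $W'$ is an affine function of $W$, we let $X'$ be an independent Gaussian.

(a) For actions $j\ne k$, take $W=V(\ell_j(\bar p)-\ell_k(\bar p))$ and $W'=\ip\nu{h_j-h_k}$. If $k$ is best at $\bar p$ and $j$ is best at $p$, then $W\le0\le W+W'$. Thus $V\Delta(p)$ is at most the sum over all pairs of $\E[|W'|\,1\{|W|\le|W'|\}]$. We have $\beta\ge cq^3$ and $\E W'^2\le C\|\nu\|_*^2$. On the ring $n-1\le\|(X,X')\|<n$, therefore, $|W'|\le Cn\|\nu\|_*$, and the event lies in a strip of width $Cn\|\nu\|_*/q^3$. By \eqref{eq:lc1}, the ring contributes at most $Cn^3e^{-cn}\|\nu\|_*^2/q^3$. Summing over $n$ proves (a).

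(b) Choose an AP $j$ with $w_j(\bar p)\ge\bar e/M$. The event that all other APs have negative scores at $\bar p$ is independent of $h_j$ and has probability at least $1-\bar e\ge\zeta/2$. On this event, $j(\bar p)\in\{0,j\}$. Hence
\begin{equation}\label{eq:flip}
\Delta(p)\ge c\,\E\big[|\ell_j(p)|\,1\{\ell_j(p)\ell_j(\bar p)<0\}\big].
\end{equation}
Let $1+u$ be the regression coefficient of $\ip p{h_j}$ on $\ip{\bar p}{h_j}$. It is nonnegative because $p,\bar p\ge0$ and the entries of $h_j$ are independent. Put
\[
z=\nu-uV\bar p,\qquad m=\|z\|+|Vu+\ip z{g_j}|,\qquad W=V\ell_j(\bar p),\qquad W'=Vu+\ip z{h_j}.
\]
The bound on $V|u|$ is immediate. Moreover, $V\ell_j(p)=(1+u)W+W'$, with $\beta\asymp q^3$, $\beta_1=0$, and $|\beta_0|+|\beta_2|\asymp m$.

Both $\Prob(X>x_0)$ and $\Prob(X<x_0)$ are at least $c$, by Lemma~\ref{lem:opt}(iv). Since $X$ has a bounded density, the same is true at $x_0\pm c'$ for a small constant $c'$. By \eqref{eq:lc2}, the density of $X$ is at least $c$ at these two points. By \eqref{eq:lc1}, each of the lines $X=x_0\pm c'$ then contains a segment of length $c$, within $|X'|\le C$, on which the joint density is at least $c$. Superlevel sets of a log-concave density are convex. The joint density is therefore at least $c$ on a square of side $c$ that is centered on the line $X=x_0$ and lies within $|X'|\le C$.

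On an interval of length $c$ in the $X'$-range of this square, the affine function $W'$ has constant sign and $|W'|\ge c''m$. Restrict $X$ to the side of $x_0$ on which $W$ has the opposite sign, and to
\[
|X-x_0|\le \frac{cm}{m+(1+u)q^3}.
\]
For small $c$, this region lies in the square and has $|(1+u)W|\le c''m/2$. There the two scores in \eqref{eq:flip} have opposite signs, and $V|\ell_j(p)|\ge c''m/2$. Integrating over the region proves (b). The case $m=0$ is trivial.
\end{IEEEproof}

\subsection{Algorithm Design}

The algorithm is a price rule in which the price of a WD depends only on its own backlog. Let $c_1=\min\{1,c_0/2,1/(2g_{\max})\}$, and define the feedback set
\begin{equation}\label{eq:F}
\cF=\cS\ \text{ if }qR\le c_1V,\qquad \cF=\emptyset\ \text{ otherwise}.
\end{equation}
All weight functions vanish for $y\le0$. For $y>0$, a WD $i\notin\cF$ has weight $\omega_i(y)=y^2$. A WD $i\in\cF$ has weight
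\begin{equation}\label{eq:weight}
\omega_i(y)=\begin{cases}
\big[V\bar p_i+a_i-a_i(\Lambda q/y)^2\big]^+,& y\le\Lambda q,\\
V\bar p_i+(y-\Lambda q)^2,& y>\Lambda q,
\end{cases}
\qquad a_i=q^2+qR\bar p_i .
\end{equation}
The constant $\Lambda\ge2$ is fixed in Lemma~\ref{lem:ach}. These functions are continuous and nondecreasing. The weight \eqref{eq:weight} equals $V\bar p_i$ at backlog $\Lambda q$ and falls to zero before the queue empties, which limits the energy wasted on an idle device. Algorithm~\ref{alg} summarizes the procedure.

\begin{algorithm}[t]
\caption{Online WPT scheduling with shaped weights}\label{alg}
Given $V$, compute $\bar p$ and form the weights by \eqref{eq:F} and \eqref{eq:weight}\;
\For{each slot $t$}{
$Z_i\leftarrow(Q_i(t)-A_{\max})^+$ for every WD $i$\;
Find the AP $j$ that maximizes $\sum_i\omega_i(Z_i)h_{ij}(t)$\;
AP $j$ broadcasts at full power if this sum exceeds $V$, and otherwise all APs idle\;
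Every WD $i$ processes $\min\{Q_i(t),H_i(t)\}$ bits\;
}
\end{algorithm}

Each slot takes $O(MN)$ operations. Line 1 is run once and uses the statistics. We make no claim about its computational cost.

\subsection{Performance Analysis}

Define the Lyapunov function and its drift-plus-penalty by
\[
L(t)=\sum_i\int_0^{Z_i(t)}\omega_i(y)\,dy,\qquad
\Phi(t)=\E_t\big[VE(t)+\|Q(t)\|_1+L(t+1)-L(t)\big].
\]
Within a slot, write $p_i=\omega_i(Z_i)/V$ and $\nu=V(p-\bar p)$. Put
\[
\rho_i=\frac{2a_i}{\Lambda q}\Big(1+\frac{\nu_i^-}{a_i}\Big)^{3/2}\ \text{ for }i\in\cF,\qquad\rho_i=0\ \text{ otherwise}.
\]

\begin{lemma}\label{lem:drift}
With a constant $C$ independent of $\Lambda$,
\begin{equation}\label{eq:drift}
\Phi(t)\le VG(p)+C\sum_i(1+Z_i+\rho_i).
\end{equation}
If $\Phi(t)\le V(G^*+\eps)$ in every slot, then $\overline E\le G^*+\eps$ and $\overline Q\le V\eps$. Both statements also hold if \eqref{eq:F} is replaced by $\cF=\emptyset$.
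\end{lemma}
\begin{IEEEproof}
For $i\in\cF$, the weight vanishes up to $y_i=\Lambda q\sqrt{a_i/(a_i+V\bar p_i)}$. Here $q\ge1$ by Lemma~\ref{lem:opt}(iii), $a_i\ge q^2$, and $V\bar p_i\le q^3$, so $y_i\ge1$. Let $\hat y$ be the point of $[y_i,\Lambda q]$ nearest to $Z_i$. Then $\rho_i=2a_i(\Lambda q)^2/\hat y^3$. If $y=Z_i+x$ lies in $(y_i,\Lambda q)$, then $\omega_i'(y)=2a_i(\Lambda q)^2/y^3$ and $\hat y\le y(1+|x|)$. Consequently, for every $i$ and almost every $x$,
\[
\omega_i'(Z_i+x)\le\rho_i(1+|x|)^3+2Z_i+2|x| .
\]
The queue update implies $Z_i(t+1)\le(Z_i+A_i-H_i)^+$. Also, $|A_i-H_i|\le A_{\max}+\sum_jh_{ij}$, which has bounded fifth moment. Taylor's formula and equality in \eqref{eq:weak} give \eqref{eq:drift}.

Summing the assumed bound on $\Phi$ gives
\[
V\sum_{t<T}\E E(t)+\sum_{t<T}\E\|Q(t)\|_1+\E L(T)\le TV(G^*+\eps).
\]
The energy bound follows. Since $L$ grows cubically, $\E\|Q(T)\|_1=o(T)$. Substituting \eqref{eq:floor} then gives the backlog bound.
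\end{IEEEproof}

It remains to control the terms $\rho_i$ by the curvature of $G$. The difficulty is that $G$ can be nearly flat in one direction: the prices $\bar p$ can be scaled down while the removed mass is spread thinly over many other WDs. The next lemma shows that the surplus of those WDs compensates for this. The term $qR\bar p_i$ in $a_i$ is chosen for this purpose. Define
\[
P=\sum_{i\notin\cS}\frac{Vp_i}{q_i},\qquad \Upsilon=R+P+V\Delta(p).
\]

\begin{lemma}\label{lem:growth}
If $V\ge N/\zeta^2$ and $qR\le c_1V$, then for every $p\ge0$,
\[
\frac1q\sum_{i\in\cS}\Big[\nu_i^++a_i\Big(1+\frac{\nu_i^-}{a_i}\Big)^{3/2}\Big]\le C\Upsilon .
\]
\end{lemma}
\begin{IEEEproof}
\textbf{Step 1: Sizes of the parameters.}
We have $\sum_{i\notin\cS}\bar p_i=\sum_{i\notin\cS}q_i^2/V\le qR/V\le c_0/2$. Hence $\sum_{i\in\cS}\bar p_i\ge c_0/2$, and in particular $R\ge q$. It follows that $q^6\ge\sum_{i\in\cS}(V\bar p_i)^2\ge cq^2V$. By Cauchy--Schwarz, $|\cS|\ge c/\|\bar p\|^2=cV^2/q^6$. Since $q|\cS|\le R\le V/q$, we obtain
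\begin{equation}\label{eq:sizes}
V\le Cq^4,\qquad cV^2/q^5\le R\le Cq^3 .
\end{equation}

\textbf{Step 2: An $\ell_1$ bound.}
Take $u$, $z$, and $m$ from Lemma~\ref{lem:curv}(b). Then
\begin{equation}\label{eq:m}
m\le C\Upsilon+C\sqrt{\Upsilon q^3(1+u)} .
\end{equation}
Let $0<b\le q$. At most $R/b$ WDs have $q_i\ge b$. The others lie outside $\cS$ and satisfy $|z_i|\le Vp_i+(1+u)q_i^2$. Therefore
\[
\|z\|_1\le m\sqrt{R/b}+bP+(1+u)bR\le m\sqrt{R/b}+b\Upsilon+c_1V|u| .
\]
Combining this with $V|u|\le m+g_{\max}\|z\|_1$ and $c_1g_{\max}\le1/2$ gives
\begin{equation}\label{eq:chi}
\chi:=V|u|+\|z\|_1\le C\big(m\sqrt{R/b}+b\Upsilon\big).
\end{equation}
Take $b=q$. By \eqref{eq:sizes}, \eqref{eq:m}, and $R|u|\le V|u|/q\le\chi/q$,
\[
\chi/q\le C\Upsilon+C\sqrt{\Upsilon R(1+|u|)}\le C\Upsilon+C\sqrt{\Upsilon\chi/q}.
\]
Hence $\chi/q\le C\Upsilon$. Since $\|\nu\|_1\le C\chi$, this bounds the terms $\nu_i^+$.

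\textbf{Step 3: Splitting the negative part.}
Let $v_i=\min\{|z_i|/(1+u^+),V\bar p_i\}$. We claim that $\nu_i^-\le u^-V\bar p_i+v_i$. For $u<0$, this follows from $\nu_i^-\le V\bar p_i$. For $u\ge0$ and $\nu_i<0$, it follows from the same bound and $|z_i|=uV\bar p_i+\nu_i^-\ge(1+u)\nu_i^-$.

The number $m'=m/(1+u^+)$ satisfies $m'^2/(m'+q^3)\le C\Upsilon$, and $\|v\|\le\min\{m',q^3\}$. Hence $\|v\|^2\le Cq^3\Upsilon$. Also, $\sum_{i\in\cS}a_i\le CqR$. We now use $(1+x+y)^{3/2}\le3(1+x^{3/2}+y^2)$ for $x,y\ge0$, together with $a_i\ge q^2$ and $a_i\ge qR\bar p_i$, to get
\begin{equation}\label{eq:neg}
\frac1q\sum_{i\in\cS}a_i\Big(1+\frac{\nu_i^-}{a_i}\Big)^{3/2}
\le CR+\frac{3\|v\|^2}{q^3}+C\,\frac{(Vu^-/q)^{3/2}}{R^{1/2}} .
\end{equation}
The first two terms are at most $C\Upsilon$.

\textbf{Step 4: The last term.}
We may assume $-1\le u<0$. If $\Upsilon\le q^3$, then \eqref{eq:m} gives $m\le C\sqrt{\Upsilon q^3}$. Taking $b=q(R/\Upsilon)^{1/3}$ in \eqref{eq:chi} yields $Vu^-\le Cq\Upsilon^{2/3}R^{1/3}$, so the last term of \eqref{eq:neg} is at most $C\Upsilon$. If $\Upsilon>q^3$, then $u^-\le1$ and \eqref{eq:sizes} bound that term by $Cq\sqrt V\le Cq^3\le C\Upsilon$.
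\end{IEEEproof}

\begin{lemma}\label{lem:ach}
There are constants $\Lambda$ and $C_1\ge1$ such that, for $V\ge N/\zeta^2$, Algorithm~\ref{alg} satisfies $\Phi(t)\le VG(\bar p)+C_1(R+N)$ in every slot.
\end{lemma}
\begin{IEEEproof}
By Lemma~\ref{lem:opt}(ii), it suffices to prove $\Phi(t)\le V\bar e+C(R+N)$. By \eqref{eq:id} and Lemma~\ref{lem:opt}(i),
\begin{equation}\label{eq:Gup}
VG(p)\le V\bar e-P/2-V\Delta(p).
\end{equation}

Suppose first that $qR\le c_1V$. For $i\notin\cS$, we have $Z_i=\sqrt{Vp_i}\le\Lambda q_i+Vp_i/(\Lambda q_i)$. For $i\in\cS$, we have $Z_i\le\Lambda q+(\nu_i^+)^{1/2}\le2\Lambda q+\nu_i^+/(\Lambda q)$. Lemma~\ref{lem:growth} gives $\sum_i(Z_i+\rho_i)\le2\Lambda R+C\Upsilon/\Lambda$. Thus
\[
\Phi(t)\le V\bar e-\frac P2-V\Delta(p)+CN+C\Lambda R+\frac C\Lambda\big(R+P+V\Delta(p)\big),
\]
where $C$ does not depend on $\Lambda$. Choosing $\Lambda\ge2C$ proves the claim.

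Suppose now that $qR>c_1V$, so that $Vp_i=Z_i^2$ and $\rho_i=0$ for all $i$. If $\cS\ne\emptyset$, then $q\ge1$. Average $V$ times \eqref{eq:coer} and \eqref{eq:Gup}, with weights $1/(2q)$ and $1-1/(2q)$. Since $V/q<R/c_1$, we get
\[
VG(p)\le V\bar e+CR-c\sum_iZ_i^2/q_i .
\]
If $\cS=\emptyset$, this follows directly from \eqref{eq:Gup}. In both cases, the claim follows from \eqref{eq:drift} by maximizing over each $Z_i$.
\end{IEEEproof}

We now turn to the converse. Its test function penalizes price changes along the vectors $g_j$. Without this penalty, a simultaneous movement of many queues would introduce a loss that grows with $N$.

\begin{lemma}\label{lem:conv}
For every $V>0$, every policy satisfies $V\overline E+C\overline Q\ge VG(\bar p)+R+N$.
\end{lemma}
\begin{IEEEproof}
Assume $\overline Q<\infty$. The deficit $Y_i=Q_i+B^{\max}-B_i$ is nonnegative and satisfies $Y(t+1)\ge Y(t)+A(t)-H(t)$.

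Let $\gamma=1/(1+Mg_{\max}^2)$ and $K=6/(\gamma\sigma^2)$. For $k\ge1$, put $b_k=2^{-k}q$ and $\cN_k=\{i:b_k<q_i\le2b_k\}$. Keep only the classes with $b_k\ge2KA_{\max}$. Summing over these classes,
\begin{equation}\label{eq:classes}
\sum_kb_k|\cN_k|\ge R/2-CN .
\end{equation}
Define
\[
\Psi_k(y)=\max_\nu\Big\{\ip\nu y-\frac{\|\nu\|_*^2}{2Kb_k}\Big\},\qquad
\Psi(y)=V\ip{\bar p}y+\sum_k\Psi_k(y),
\]
where $\nu$ ranges over vectors supported on $\cN_k$ with $|\nu_i|\le b_k^2$. Since $b_k^2\le V\bar p_i$ on $\cN_k$, the function $\Psi$ is nondecreasing on $\mathbb R^N$. Moreover, $0\le\Psi(y)\le2V\ip{\bar p}y$ for $y\ge0$.

Let $\nu^k$ attain the maximum at $Y=Y(t)$, and let $Y^k=\sum_{i\in\cN_k}Y_i$. Comparison with $\nu=0$ gives
\begin{equation}\label{eq:nuk}
\|\nu^k\|_*^2\le2Kb_k^3Y^k .
\end{equation}
Hence $I_k=\{i\in\cN_k:|\nu_i^k|\le b_k^2/2\}$ has at least $|\cN_k|-8KY^k/b_k$ elements.

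Let $d_i=\gamma Kb_k(A_i(t)-\lambda)$ for $i\in I_k$, and $d_i=0$ otherwise. The vector $\nu^k+d$ is feasible in the definition of $\Psi_k$. Given the past and $H(t)$, the entries of $d$ are independent and centered. Therefore
\begin{align*}
\E_t\Psi_k(Y+A-H)-\Psi_k(Y)
&\ge\E_t\ip{\nu^k}{A-H}+\gamma Kb_k\sigma^2|I_k|-\frac{\E_t\|d\|_*^2}{2Kb_k}\\
&\ge\E_t\ip{\nu^k}{A-H}+3b_k|I_k| .
\end{align*}
The last step uses $\E_t\|d\|_*^2\le\gamma K^2b_k^2\sigma^2|I_k|$.

Put $\nu=\sum_k\nu^k$ and $p=\bar p+\nu/V$, so that $0\le p\le2\bar p$. By \eqref{eq:weak} and \eqref{eq:classes},
\begin{equation}\label{eq:convdrift}
\E_t\big[VE(t)+\Psi(Y(t+1))-\Psi(Y)\big]\ge VG(p)+\tfrac32R-CN-C\|Y\|_1 .
\end{equation}
By \eqref{eq:nuk}, the triangle inequality, and Cauchy--Schwarz,
\[
\|\nu\|_*^2\le2K\Big(\sum_kb_k^3\Big)\|Y\|_1\le Kq^3\|Y\|_1 .
\]
Lemmas~\ref{lem:opt}(ii) and \ref{lem:curv}(a) now give
\[
VG(p)=VG(\bar p)-\ip{\bar s}\nu-V\Delta(p)\ge VG(\bar p)-R/2-C\|Y\|_1 .
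\]
Substitute this into \eqref{eq:convdrift}, and average over $t<T$ along a subsequence on which $\E\|Y(T)\|_1$ is bounded. The result follows from $\|Y\|_1\le\|Q\|_1+NB^{\max}$ and $N\le\overline Q/\lambda$.
\end{IEEEproof}

The two bounds combine into our main result.

\begin{theorem}\label{thm:main}
In the model of Section~\ref{sec:model}, $E^*=G^*$. For every $N$, every gain matrix with entries in $[g_{\min},g_{\max}]$ that satisfies \eqref{eq:load}, and every $0<\eps\le1$,
\[
c\,\cD(\eps)\le D(\eps)\le C\,\cD(\eps).
\]
Algorithm~\ref{alg} attains the upper bound with $V=C_2N\cD(\eps)/\eps$, where $C_2$ is a constant.
\end{theorem}
\begin{IEEEproof}
Let $C_2=\max\{4C_1^2,\zeta^{-2}\}$, so that $V\ge N/\zeta^2$, and put $V'=V/(4C_1^2)$. For every $p$,
\begin{equation}\label{eq:half}
G(p)\le G^*+\eps/2-\Gamma(p)/2 .
\end{equation}
By \eqref{eq:scale}, $R\le2C_1R_{V'}(\bar p)$. Lemma~\ref{lem:ach} therefore gives
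\[
\Phi(t)\le V(G^*+\eps/2)+2C_1^2\big[N+R_{V'}(\bar p)-V'\Gamma(\bar p)\big]
\le V(G^*+\eps/2)+2C_1^2N\cD(\eps)\le V(G^*+\eps).
\]
By Lemma~\ref{lem:drift}, $\overline E\le G^*+\eps$ and $\overline Q\le C_2N\cD(\eps)$. Since $\eps$ is arbitrary, $E^*=G^*$.

Conversely, suppose that $\overline E\le G^*+\eps$. For each $V$, Lemma~\ref{lem:conv} and the definition of $\bar p$ give $C\overline Q\ge N+\max_p\{R_V(p)-V\Gamma(p)\}$. Taking the supremum over $V$ completes the proof.
\end{IEEEproof}

For a fixed network, Theorem~\ref{thm:main} gives $D(\eps)=\Theta(\eps^{-1/2})$ as $\eps\to0$. The lower bound follows by taking $p=p^*$ in \eqref{eq:formula}. The upper bound follows from $R_V(p)\le N(V\|p\|)^{1/3}$ and \eqref{eq:gam}. In this model, therefore, no place-holder scheme has polylogarithmic latency for all $\eps$. The next section shows that the square-root regime may begin only at very small $\eps$.

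\section{Impact of Network Scale and Geometry}\label{sec:dense}

\subsection{Deployment Model}

Let $\Omega\subset\mathbb R^d$ be compact, and let $g:\Omega\to[g_{\min},g_{\max}]^M$ be continuous. The WD positions $y_1,\dots,y_N$ are drawn independently from a probability measure $\mu$ with support $\Omega$, and $g_{ij}=g_j(y_i)$. For time shares $w\in\mathbb R_+^M$, define
\[
U_w(y)=\ip w{g(y)},\qquad U_w^{\min}=\min_\Omega U_w,\qquad
E_\infty=\min\{\|w\|_1:U_w^{\min}\ge\lambda\}.
\]
Thus $E_\infty$ is the energy needed to power all of $\Omega$ without channel information. We assume $E_\infty<1$, which implies \eqref{eq:load} with a margin independent of $N$.

The deployment has \emph{margin exponent} $\kappa>0$ if there is a neighborhood $\cW$ of the set of optimal shares such that
\begin{equation}\label{eq:margin}
\mu\{y:U_w(y)\le U_w^{\min}+r\}\asymp r^\kappa\qquad\text{for all }w\in\cW,\ 0<r\le1 .
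\end{equation}
We assume \eqref{eq:margin} throughout this section. Constants may now also depend on $(\Omega,g,\mu)$.

Suppose, for example, that $\mu$ has a density bounded above and below on $\Omega$. Suppose also that, for each optimal $w$, the minimum of $U_w$ is attained only at interior points near which $g$ is $C^2$ and at which the Hessian of $U_w$ is nonsingular. Such minima are finite in number and remain quadratic under small changes of $w$, so $\kappa=d/2$. We call this the \emph{nondegenerate interior case}.

A concrete instance has three APs at the cube roots of unity, the triangle between them as $\Omega$, and inverse-square gains capped at some $g_{\max}\ge3$. In complex notation, the uncapped gains add up to $3(1+|y|^2+|y|^4)/|1-y^3|^2$. Since $-2\operatorname{Re}y^3\le|y|^2$ on $\Omega$, this sum has a unique, nondegenerate minimum at $0$, and so does the capped sum. Any optimal $w$ must then have $\nabla U_w(0)=0$, which forces equal shares. Hence $\kappa=1$.

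Boundary minima can also satisfy \eqref{eq:margin}. With uniform $\mu$ and capped power-law path loss, one AP at the center of a disk gives $\kappa=1$, and one at the center of a square gives $\kappa=2$, provided the cap is inactive on the boundary. If minima of different types are tied, \eqref{eq:margin} may fail. Such deployments are covered only by Theorem~\ref{thm:main}.

Define
\[
\delta=N^{-1/(2+\kappa)},\qquad\text{so that}\quad N\delta^\kappa=\delta^{-2}.
\]
The sublevel sets of the functions $U_w$ form a class of VC dimension at most $M+1$. By the relative deviation inequalities \cite[Thm.~5.1]{bbl}, with probability at least $1-1/N$, every set $J$ in this class contains between $N\mu(J)/2-C\log N$ and $2N\mu(J)+C\log N$ WDs. We call such a placement \emph{typical}. For large $N$, a typical placement satisfies
\begin{equation}\label{eq:count}
\#\{i:U_w(y_i)\le U_w^{\min}+r\}\asymp Nr^\kappa\qquad\text{for all }w\in\cW,\ \delta\le r\le1 .
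\end{equation}

\subsection{Bottleneck Devices}

Channel-aware scheduling can give a substantial gain to only a limited number of WDs. The following lemma makes this precise.

\begin{lemma}\label{lem:tilt}
Let $p\ne0$ and $w=w(p)$. Then
\begin{equation}\label{eq:tilt}
s_i(p)=U_w(y_i)-\lambda+\tau_i,\qquad\tau_i\ge0,\qquad\sum_i\tau_i^2\le C .
\end{equation}
Moreover, there is a constant $\eps_0\in(0,1)$ with the following property. For large $N$ and a typical placement, if $s(p)\ge0$ and $e(p)\le E_\infty+\eps_0$, then $w\in\cW$ and
\begin{equation}\label{eq:umin}
\lambda-C\delta\le U_w^{\min}\le\lambda e(p)/E_\infty .
\end{equation}
\end{lemma}
\begin{IEEEproof}
We have $\tau_i=\sum_jg_{ij}\operatorname{Cov}(1\{j(p)=j\},\xi_{ij})$. Each covariance is nonnegative, because the indicator is nondecreasing in $\xi_{ij}$ and the fading variables are independent. Bessel's inequality, applied for each $j$, bounds $\sum_i\tau_i^2$.

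By compactness, we can choose $\eps_0$ so that $\|w\|_1\le E_\infty+\eps_0$ and $U_w^{\min}\ge\lambda-\eps_0$ imply $w\in\cW$. Let $r=(\lambda-U_w^{\min})/2$. If $r>0$, every WD with $U_w(y_i)\le U_w^{\min}+r$ has $\tau_i\ge r$, so there are at most $C/r^2$ such WDs. If $r>\eps_0/2$, this sublevel set contains a ball of $\Omega$ of fixed radius, by uniform continuity. It then contains at least $cN$ WDs, which is impossible for large $N$. Hence $w\in\cW$.

If $r\ge\delta$, then \eqref{eq:count} gives $Nr^\kappa\le C/r^2$, so $r\le C\delta$. The upper bound in \eqref{eq:umin} follows by rescaling $w$ in the definition of $E_\infty$.
\end{IEEEproof}

Let $s^*=s(p^*)$. Optimality of $p^*$ gives $s^*\ge0$ and $\ip{s^*}{p^*}=0$, and hence $e(p^*)=E^*$. We call WD $i$ a \emph{bottleneck} if $s_i^*=0$.

\begin{theorem}\label{thm:bottle}
Assume $E_\infty<1$ and \eqref{eq:margin}. For large $N$ and a typical placement, the number of bottlenecks has order $\delta^{-2}=N^{2/(2+\kappa)}$, and
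\[
E_\infty-E^*\asymp\|p^*\|\asymp\delta .
\]
\end{theorem}
\begin{IEEEproof}
Let $w^*$ attain $E_\infty$. Choose $j$ with $w_j^*>0$, and put $b=\min\{w_j^*,1-E_\infty\}$. Moving probability $b$ from the worse to the better of the actions $0$ and $j$ shows that
\[
\max_k\ell_k(p)\ge\sum_kw_k^*\ell_k(p)+b|\ell_j(p)| .
\]
By \eqref{eq:lc1}, $\E|\ell_j(p)|\ge c\|p\|$. Therefore
\begin{equation}\label{eq:l2}
G(p)\le E_\infty-c\|p\|\qquad\text{for all }p\ge0 .
\end{equation}
In particular, Lemma~\ref{lem:tilt} applies to $p^*$. From \eqref{eq:umin} we get $E^*\ge E_\infty-C\delta$, and then \eqref{eq:l2} gives $\|p^*\|\le C\delta$. By \eqref{eq:count}--\eqref{eq:umin},
\begin{equation}\label{eq:slack}
\#\{i:s_i^*\le r\}\le CNr^\kappa\qquad\text{for }r\ge\delta .
\end{equation}
Thus the number $n$ of bottlenecks is at most $C\delta^{-2}$. They carry all of $p^*$, so \eqref{eq:mass} gives $c_0\le\sqrt n\,\|p^*\|$. Hence $\|p^*\|\ge c\delta$ and $n\ge c\delta^{-2}$. Finally, \eqref{eq:l2} gives $E^*\le E_\infty-c\delta$.
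\end{IEEEproof}

\subsection{Optimal Latency}

Let $I(r)=\int_r^2x^{\kappa-2}\,dx$. For $0<r\le1$, it has order $r^{\kappa-1}$ if $\kappa<1$, order $\log(2/r)$ if $\kappa=1$, and order $1$ if $\kappa>1$.

\begin{theorem}\label{thm:dense}
Assume $E_\infty<1$ and \eqref{eq:margin}. For large $N$ and a typical placement,
\[
D(\eps)\asymp\begin{cases}
I(\eps),&\delta\le\eps\le1,\\
I(\delta)+\delta^{\kappa-1/2}\eps^{-1/2},&0<\eps\le\delta .
\end{cases}
\]
In particular, \eqref{eq:planar} holds when $\kappa=1$.
\end{theorem}
\begin{IEEEproof}
By Theorem~\ref{thm:main}, it suffices to estimate $\cD(\eps)$.

\textbf{Step 1: Upper bounds.}
By \eqref{eq:slack}, for $\delta\le r\le1$,
\begin{equation}\label{eq:harm}
\sum_i\frac1{s_i^*+r}\le\int_r^\infty\frac{\min\{CNx^\kappa,N\}}{x^2}\,dx\le CNI(r).
\end{equation}
Applying \eqref{eq:id} at $p^*$ gives $\Gamma(p)\ge\ip{s^*}p$. Together with \eqref{eq:gam}, this yields
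\begin{equation}\label{eq:gam2}
\Gamma(p)\ge c\sum_i(s_i^*+\eps)p_i .
\end{equation}
Maximizing $\sqrt{Vp_i}-c(s_i^*+\eps)Vp_i$ for each $i$ and using \eqref{eq:harm}, we obtain $\cD(\eps)\le CI(\eps)$ for $\eps\ge\delta$.

For $\eps\le\delta$, split $V\Gamma$ into two halves. Against the first half, the WDs with $s_i^*>\delta$ contribute at most $\sum1/(2s_i^*)\le CNI(\delta)$. There are at most $C\delta^{-2}$ other WDs. By \eqref{eq:l2} and Theorem~\ref{thm:bottle}, for every $\eps$,
\begin{equation}\label{eq:pnorm}
\|p\|\le C(\delta+\Gamma(p)).
\end{equation}
For $\eps\le\delta$, the right side is at most $C(\delta/\eps)\Gamma(p)$. With $x=V\Gamma(p)$, the other WDs therefore contribute at most
\[
\sup_{x>0}\big\{C\delta^{-2}(\delta x/\eps)^{1/3}-x/2\big\}\le C\delta^{-5/2}\eps^{-1/2}=CN\delta^{\kappa-1/2}\eps^{-1/2}.
\]

\textbf{Step 2: The lower bound $I(\eps)$.}
Since $\cD\ge1$, we may assume $\delta\le\eps\le\eps_0$. The function $V\mapsto\max_p\{G(p)+R_V(p)/V\}$ is continuous. It tends to infinity as $V\to0$ and to $E^*$ as $V\to\infty$. Choose $V$ at which it equals $E^*+\eps$, and use the notation of Lemma~\ref{lem:opt}. Then $V\Gamma(\bar p)=R$. Evaluating \eqref{eq:formula} at $(V/4,\bar p)$ gives
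\[
N\cD(\eps)\ge N+R/2-R/4=N+R/4 .
\]
By Lemma~\ref{lem:opt}, $\bar s\ge0$ and $\bar e\le E^*+\eps\le E_\infty+\eps$. Hence $w=w(\bar p)$ lies in $\cW$, and $U_w^{\min}\le\lambda+C\eps$.

Let $K\eps\le r\le1$, where $K$ is a large constant. At least $cNr^\kappa$ WDs have $U_w(y_i)\le U_w^{\min}+r$, while at most $C/r^2$ have $\tau_i>r$. Since $r\ge K\delta$, there is a set $J$ of at least $cNr^\kappa$ WDs with $\bar s_i\le Cr$.

Every $i\in J$ has $q_i\ge c/r$. Indeed, each $i\in J\setminus\cS$ has $q>q_i\ge1/(2\bar s_i)\ge c/r$, which proves the claim unless $J\subset\cS$. In that case, Lemma~\ref{lem:opt}(iii) gives $q\ge|J|^{1/2}\ge c/r$. Consequently,
\[
R=\int_0^\infty\#\{i:q_i\ge x\}\,dx\ge cN\int_{\min\{K\eps,1\}}^1r^{\kappa-2}\,dr .
\]
This proves $\cD(\eps)\ge cI(\eps)$. By monotonicity, $\cD(\eps)\ge cI(\delta)$ for $\eps\le\delta$.

\textbf{Step 3: The square-root term.}
The support of $p^*$ has at most $C\delta^{-2}$ elements. For a small constant $c$, the entries with $p_i^*\ge c\delta^2$ therefore sum to at least $c_0/2$. Since $\|p^*\|\asymp\delta$, there are at least $c\delta^{-2}$ of them. Evaluate \eqref{eq:formula} at $p^*$ and $V=x^3/\delta$, where $x\ge1/\delta$. Each of these entries contributes at least $cx$, so
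\[
N\cD(\eps)\ge cx\delta^{-2}-\eps x^3/\delta .
\]
Choose $x=c'(\eps\delta)^{-1/2}$ with $c'$ small. This proves the bound for $\eps\le c'^2\delta$. For $c'^2\delta<\eps\le\delta$, it follows from Step 2, because $I(\delta)\ge c\delta^{\kappa-1}$.
\end{IEEEproof}

Table~\ref{tab:laws} lists the laws in the nondegenerate interior case. The plane is the critical dimension. There, a fraction of order $r$ of the WDs has surplus of order $r$ and needs backlog of order $1/r$. Each dyadic scale of $r$ thus adds a constant to the average latency.

\begin{table}[t]
\caption{Scaling Laws in the Nondegenerate Interior Case}\label{tab:laws}
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lccl}
\hline
Region & $\kappa$ & Bottlenecks & Order of $D(\eps)$\\
\hline
Line & $1/2$ & $N^{4/5}$ & $\eps^{-1/2}$\\
Plane & $1$ & $N^{2/3}$ & $\min\{\log(2/\eps),\log N\}+N^{-1/6}\eps^{-1/2}$\\
Space & $3/2$ & $N^{4/7}$ & $1+N^{-2/7}\eps^{-1/2}$\\
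\hline
\end{tabular}
\end{table}

\subsection{Scheduling Without Multipliers and the Role of Offloading}\label{sec:ext}

Place-holder methods need to know or estimate the optimal prices. For $\eps\ge\delta$, this is unnecessary. The \emph{squared-backlog rule} is Algorithm~\ref{alg} with $\omega_i(y)=y^2$ for all $i$. Its only inputs are $V$, $A_{\max}$, the backlogs, and the current gains.

\begin{corollary}
Under the assumptions of Theorem~\ref{thm:dense}, let $\delta\le\eps\le1$. For any sufficiently large constant $K$, the squared-backlog rule with $V=KNI(\eps)/\eps$ has $\overline E\le E^*+\eps$ and $\overline Q/N\le KI(\eps)$. It is therefore order-optimal.
\end{corollary}
\begin{IEEEproof}
Here $Z_i=\sqrt{Vp_i}$. By \eqref{eq:drift}, \eqref{eq:half}, \eqref{eq:gam2}, and \eqref{eq:harm},
\[
\Phi(t)\le V(E^*+\eps/2)+CN+\sum_i\big[CZ_i-c(s_i^*+\eps)Z_i^2\big]\le V(E^*+\eps/2)+CNI(\eps).
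\]
For $K\ge2C$, Lemma~\ref{lem:drift} completes the proof.
\end{IEEEproof}

Finally, allow WD $i$ to offload $O_i(t)\ge0$ of its queued bits in each slot. As in \cite{he}, edge processing costs energy, so we add $\eta\sum_iO_i(t)$ to $E(t)$ for a fixed $\eta>0$. The uplink model is arbitrary. It may even have unlimited capacity and consume no energy at the WDs.

\begin{corollary}
With offloading, Theorems~\ref{thm:bottle} and \ref{thm:dense} remain valid with the same $E^*$. The constants and the threshold on $N$ now also depend on $\eta$.
\end{corollary}
\begin{IEEEproof}
The upper bounds need no offloading. For the lower bounds, replace $H$ by $H+O$. Inequality \eqref{eq:weak} remains true whenever $\|p\|\le\eta$. Since $\|p^*\|\le C\delta$, the value $E^*$ is unchanged for large $N$. Likewise, Lemma~\ref{lem:conv} remains true whenever $\|\bar p\|\le\eta/2$.

Let $K$ be a large constant. If $\cD(\eps)\le K$, the bound $\overline Q\ge\lambda N$ suffices. Otherwise, choose $V$ such that $R-V\Gamma(\bar p)\ge N\cD(\eps)/2$. By \eqref{eq:scale} and \eqref{eq:gam},
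\[
\frac{NK}2\le R-V\Gamma(\bar p)\le\frac{N\|\bar p\|_1}{4\Gamma(\bar p)}\le\frac{N(1+\Gamma(\bar p))}{4\zeta\Gamma(\bar p)} .
\]
Thus $\Gamma(\bar p)\le C/K$. By \eqref{eq:pnorm}, $\|\bar p\|\le\eta/2$ when $K$ and $N$ are large. Lemma~\ref{lem:conv} then gives $\overline Q\ge cN\cD(\eps)$ for every policy within the budget.
\end{IEEEproof}

\section{Conclusion}\label{sec:conc}

This paper determined the energy--latency trade-off of multi-AP wireless powered networks with finite batteries, a fixed energy cost per bit, and independent log-concave fading. Under bounded mean gains and a fixed load margin, one formula gives the optimal latency up to constants for every number of devices, and a max-weight algorithm attains it. In nondegenerate planar deployments, a vanishing fraction of the devices are bottlenecks. The optimal latency there is logarithmic down to excess energy $N^{-1/3}$, and squared-backlog weights achieve it in that range. Sharp constants, the dependence on the number of APs, and voltage scaling with finite batteries are not resolved here.

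\end{document}
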